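\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nbr}[1]{\lVert #1\rVert}

\begin{document}

\title{DS-MLR as Gradient Descent: A Short Convergence Proof for Distributed Multinomial Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DS-MLR trains a multinomial logistic regression model with both the data and the classes split across workers. Its analysis faces two obstacles: the log-partition functions are refreshed only once per pass, and different classes meet the data in different orders. The main theorem of Raman et al.\ bounds the best objective gap in $T$ passes by $C/\sqrt T$, with $C$ independent of the problem size. In this paper, we give a short elementary proof. We write out one pass and one exact gradient step, and compare their coefficients. The same argument gives the stronger bound $C/T$ for the last iterate, with an explicit $C$ that hides no dependence on the number of classes.
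\end{abstract}

\section{Introduction}

This paper concerns the convergence of DS-MLR, the algorithm of Raman, Srinivasan, Matsushima, Zhang, Yun and Vishwanathan \cite{dsmlr} for multinomial logistic regression (MLR) with $N$ data points, $K$ classes, $D$ features and $P$ workers. DS-MLR freezes every log-partition function for a whole pass over the data. The classes can then be updated independently, at the price of biased gradients. Theorem~1 of \cite{dsmlr} states that the synchronous algorithm nevertheless converges at the rate $C/\sqrt T$, with $C$ independent of $N,K,D$ and $P$.

The original proof tracks the distance to the optimum \emph{update by update}. It bounds the bias by differentiating the reciprocal of the partition function, and applies that bound recursively to control the drift within a pass. It then repeats the incremental subgradient analysis with the extra error terms, summing first over updates and then over passes.

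We instead treat a pass \emph{as a whole}. Its output is a shrunken copy of its input plus a linear combination of the data points. The output of an exact gradient step has the same form, and the coefficients nearly agree. Table~\ref{tab} compares the two analyses. Our contributions are:
\begin{enumerate}
\item We prove the convergence theorem from \emph{one elementary lemma} and the contraction of gradient descent. No result on incremental or stochastic methods is used.
\item With no extra work, the proof gives a \emph{last-iterate} rate $C/T$ and allows \emph{each class its own data order}, as happens whenever $P>1$.
\item The original proof takes the iterates to be bounded. We show that this is automatic for small steps, and that it cannot be dropped for large ones.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Proof in \cite{dsmlr} & This paper\\
\midrule
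Guarantee & $C/\sqrt T$, best iterate & $C/T$, last iterate\\
Suppressed factors & $\log K$ and $\exp(O(\sqrt{\log K}))$ & none\\
Data order & shared by all classes & arbitrary for each class\\
Bounded iterates & assumed or enforced & the same, or proved for small steps\\
\bottomrule
\end{tabular}
\caption{Two analyses of synchronous DS-MLR.}\label{tab}
\end{table}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:mlr} and~\ref{sec:alg} set up the objective and the algorithm, Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:rate} contains the complete proof, and Appendix~\ref{app:div} a divergent example.

\section{Related Work}\label{sec:related}

The proof in \cite[Appendix A]{dsmlr} adapts the incremental subgradient analysis of Nedi\'c and Bertsekas \cite{nb}. We know of no other proof of the theorem. Viewing a pass as a gradient step with an error is classical \cite{bt}. The closest work to ours is that of G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{gop}. They combine this view with Chung's lemma \cite{chung} to show that, for smooth strongly convex sums, steps of order $1/\sqrt t$ give an objective gap of order $1/t$. We borrow their outline. Their theorem assumes bounded iterates, which later analyses of shuffling avoid \cite{mkr,li}. All these results require exact component gradients, taken in an order common to all coordinates. DS-MLR has neither property, and Lemma~\ref{lem} supplies the missing estimate.

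Two further ingredients are standard. Treating a regularized update as a shrinkage, both to bound the weights and to unroll them geometrically, is familiar from online kernel learning \cite{ksw}. Uniform bounds on the MLR Hessian appear in \cite{bohning}.

Other methods decouple the classes in a similar way. Gopal and Yang \cite{gy} and Fan, Okar and Shi \cite{fos} solve each class's subproblem fully before refreshing the normalizers. Fagan and Iyengar \cite{fi} point out that inaccurate normalizers can make the gradients exponentially large, and they modify the update to prevent this. Iashchinskaia and Gladin \cite{ig} obtain last-iterate rates for a softplus surrogate of log-sum-exp objectives. These guarantees concern algorithms other than DS-MLR.

\section{Multinomial Logistic Regression}\label{sec:mlr}

The data are $x_1,\dots,x_N\in\mathbb R^D$, with $\nbr{x_i}\le r$ and labels $y_i\in\{1,\dots,K\}$. Let $y_{ik}$ be $1$ if $y_i=k$ and $0$ otherwise. The weights $W=(w_1,\dots,w_K)$ carry the Frobenius norm, so $\max_k\nbr{w_k}\le\nbr W\le\sum_k\nbr{w_k}$. For $\lambda>0$, the objective is
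\[
L_1(W)=\frac\lambda2\nbr W^2+\frac1N\sum_{i=1}^N\Big(\log\sum_{k=1}^K e^{w_k^Tx_i}-w_{y_i}^Tx_i\Big).
\]
In terms of the class probabilities $p_{ik}=e^{w_k^Tx_i}/\sum_je^{w_j^Tx_i}$, its gradient is
\begin{equation}\label{eq:grad}
\nabla_{w_k}L_1(W)=\lambda w_k-\frac1N\sum_i(y_{ik}-p_{ik})x_i .
\end{equation}
Its second derivative in a direction $U=(u_1,\dots,u_K)$ is $\lambda\nbr U^2+\frac1N\sum_i\operatorname{Var}_{k\sim p_i}(u_k^Tx_i)$, and each variance lies in $[0,r^2\nbr U^2]$. Hence $L_1$ has a unique minimizer $W^*$, and
\begin{equation}\label{eq:basic}
\lambda I\preceq\nabla^2L_1\preceq(\lambda+r^2)I,\qquad \nbr{W^*}\le 2r/\lambda .
\end{equation}
The last bound follows by setting \eqref{eq:grad} to zero and using $\sum_k|y_{ik}-p_{ik}|\le2$.

\section{Doubly-Separable Multinomial Logistic Regression (DS-MLR)}\label{sec:alg}

Synchronous DS-MLR starts at $W^0=0$. Outer iteration $t\ge1$, which we call a \emph{pass}, turns $W^{t-1}$ into $W^t$ as follows.
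\begin{enumerate}
\item Set $b_i=-\log\sum_k\exp(x_i^Tw_k^{t-1})$ for every $i$, and hold these values fixed.
\item For every class $k$, perform once for each data point $i$ the update
\begin{equation}\label{eq:update}
w_k\leftarrow w_k-\frac{\eta_t}N\Big(\lambda w_k-y_{ik}x_i+\exp(w_k^Tx_i+b_i)\,x_i\Big).
\end{equation}
\end{enumerate}
In the distributed implementation, each $w_k$ travels around a ring of $P$ workers that share out the data. This affects only the order in which class $k$ meets the data points. We allow any order for each class in each pass, random or not, so $P$ plays no further role.

These are the conventions of the proof in \cite[Appendix A]{dsmlr}. In particular, the step $\eta_t/N$ is the quantity written $\eta_t/m$ there and $\eta K$ in the main text of \cite{dsmlr}. The $b_i$ are exact at the start of every pass, so initially $e^{b_i}=1/K$.

\section{Convergence}\label{sec:conv}

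\begin{theorem}\label{thm}
Let $\nbr{x_i}\le r$ for all $i$, and let $c_1/\sqrt t\le\eta_t\le c_2/\sqrt t$ with $c_1,c_2>0$. Fix any $R\ge2r/\lambda$ and put $\kappa=\lambda(1+2rR)$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\nbr{W^t}\le R$ for all $t$, either without intervention or because each pass ends with a projection onto this ball;
\item[(b)] $c_2\le1/(2\kappa)$.
\end{itemize}
Then, for all data orders, all $T\ge1$ and all $W$,
\[
L_1(W^T)-L_1(W)\le\frac CT,\qquad\text{where}\quad C=8\kappa R^2\Big(\kappa c_2+\frac1{\lambda c_1}\Big)^2 .
\]
In particular, $\min_{1\le t\le T}L_1(W^t)-L_1(W)\le C/\sqrt T$, with $C$ independent of $N,K,D$ and $P$.
\end{theorem}

Case (a) gives Theorem~1 of \cite{dsmlr}, with no restriction on the step constants. The bound on the iterates is not in the statement of that theorem, but it is imposed in the first line of its proof. The radius used there grows like $\sqrt{\log K}$ and is treated as a constant. Here one may always enforce $R=2r/\lambda$, which does not involve $K$.

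Case (b) needs no projection and no assumption on the iterates. With $R=2r/\lambda$ it reads $c_2\le1/(2\lambda+8r^2)$. One cannot omit both (a) and (b): in Appendix~\ref{app:div} the unprojected algorithm diverges, although its steps obey the condition $\eta_t\le1/\lambda$ used in \cite{dsmlr}.

The idea of the proof is that a stale $b_i$ causes only a \emph{relative} error, multiplying $p_{ik}$ by $1+O(\eta_t)$. The data order also causes only a relative error, since it just decides how often each term is shrunk by the regularizer. Because $\sum_kp_{ik}=\sum_ky_{ik}=1$, relative errors can be summed over the classes at no cost in $K$. Appendix~\ref{app:rate} gives the details.

\section{Conclusion}\label{sec:concl}

A pass of synchronous DS-MLR is a gradient step on the original objective, up to an error $O(\eta_t^2)$ that is uniform in the problem size and the data orders. The convergence theorem, in a stronger form, then follows from the contraction of gradient descent. As in \cite{dsmlr}, the constant depends on $\lambda$, $r$ and the step constants, and the asynchronous variant is not covered.

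\appendix

\section{Rates of convergence}\label{app:rate}

Throughout, $2r\le\lambda R$ and $\kappa=\lambda+2\lambda rR\ge\lambda+r^2$.

\begin{lemma}\label{lem}
Let a pass with step $\eta\le1/(2\kappa)$ take $W$ to $W^+$, before any projection. If $\nbr{w_k}\le R$ for all $k$, then $\nbr{w_k^+}\le R$ for all $k$, and for some $\gamma\in[\eta/2,\eta]$,
\[
\nbr{W^+-\big(W-\gamma\nabla L_1(W)\big)}\le2\kappa r\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $h=\eta/N$ and $\rho=1-\lambda h\in[\frac12,1]$, and let $p_{ik}$ be the probabilities at $W$. If $v$ is the running weight vector of class $k$, which starts at $w_k$, then \eqref{eq:update} reads
\[
v\leftarrow\rho v+h(y_{ik}-q_{ik})x_i,\qquad q_{ik}=p_{ik}\exp\big((v-w_k)^Tx_i\big).
\]
We claim that $\nbr v\le R$ and $q_{ik}\le2$ throughout the pass. If this has held so far, each update has moved $v$ by at most $h(\lambda R+2r)\le2h\lambda R$. The next exponent is therefore at most $2\lambda rR\eta\le\frac12$ in absolute value. So the next $q_{ik}$ is at most $\sqrt e\,p_{ik}\le2$, and the next $v$ has norm at most $\rho R+2hr\le R$. This proves the claim. Since $|e^s-1|\le2|s|$ for $|s|\le\frac12$, it also gives
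\[
|q_{ik}-p_{ik}|\le4\lambda rR\eta\,p_{ik}.
\]

Let $n_{ik}<N$ be the number of updates of class $k$ that follow the one with $x_i$. Put $\theta=\frac1N\sum_{n=0}^{N-1}\rho^n$ and $\gamma=\theta\eta$, so that $1-\lambda\gamma=\rho^N$. Unrolling the pass gives the first line below, and \eqref{eq:grad} gives the second:
\begin{align*}
w_k^+&=\rho^Nw_k+h\sum_i\rho^{n_{ik}}(y_{ik}-q_{ik})\,x_i,\\
w_k-\gamma\nabla_{w_k}L_1(W)&=\rho^Nw_k+h\sum_i\theta\,(y_{ik}-p_{ik})\,x_i .
\end{align*}
By Bernoulli's inequality, $\rho^{n_{ik}}$ and $\theta$ both lie in $[1-\lambda\eta,1]\subseteq[\frac12,1]$. Thus $\gamma\in[\eta/2,\eta]$, and the two coefficients of $hx_i$ differ by at most
\[
\lambda\eta\,(y_{ik}+p_{ik})+4\lambda rR\eta\,p_{ik}.
\]
The sum of this over $k$ is $2\kappa\eta$. The total error is therefore at most $Nhr\cdot2\kappa\eta=2\kappa r\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
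Let $d_t=\nbr{W^t-W^*}$, $\tau=(2\kappa c_2)^2$ and $M=4R\big(\kappa c_2+1/(\lambda c_1)\big)$. We show by induction that, for all $t\ge0$,
\[
\max_k\nbr{w_k^t}\le R,\qquad d_t\le2R,\qquad\sqrt t\,d_t\le M .
\]
For $t<\tau$ we have $\nbr{W^t}\le R$: in case (a) this is given, and in case (b) the only such $t$ is $0$. As $\nbr{W^*}\le R$, all three bounds follow.

For $t\ge\tau$ we have $\eta_t\le1/(2\kappa)$, so Lemma~\ref{lem} applies and gives the first bound. Write $\nabla L_1(W^{t-1})=H(W^{t-1}-W^*)$, where $H$ is the average Hessian on the segment between the two points. By \eqref{eq:basic}, $\nbr{I-\gamma H}_{\rm op}\le1-\lambda\gamma\le1-\alpha$, where $\alpha=\lambda\eta_t/2$. A projection onto the ball increases neither $\nbr{w_k}$ nor the distance to $W^*$. So the lemma, with $2r\le\lambda R$, yields
\[
d_t\le(1-\alpha)\,d_{t-1}+\alpha\cdot2\kappa R\eta_t .
\]
Since $2\kappa\eta_t\le1$, this gives the second bound. For the third, multiply by $\sqrt t$ and use $\sqrt t-\sqrt{t-1}\le1/\sqrt t\le2\alpha/(\lambda c_1)$ together with $d_{t-1}\le2R$:
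\[
\sqrt t\,d_t\le(1-\alpha)\sqrt{t-1}\,d_{t-1}+\alpha\Big(\frac{4R}{\lambda c_1}+2\kappa c_2R\Big)\le M .
\]
This completes the induction. Finally, by \eqref{eq:basic} and $\nabla L_1(W^*)=0$,
\[
L_1(W^T)-L_1(W)\le L_1(W^T)-L_1(W^*)\le\frac\kappa2d_T^2\le\frac{\kappa M^2}{2T}=\frac CT .\qedhere
\]
\end{proof}

\paragraph{Remark.} When all classes share one order, as in \cite[Appendix A]{dsmlr}, one might enforce (a) by projecting after every data point. The proof covers this too, because such projections never act once $t\ge\tau$. Indeed, $0\le q_{ik}\le\sqrt e\,p_{ik}$ gives $\sum_k(y_{ik}-q_{ik})^2\le1+e<4$. So a data point takes a matrix of norm at most $R$ to one of norm at most $\rho R+2hr\le R$.

\section{Divergence with large steps}\label{app:div}

This example is not used in the proof. It shows that the theorem, even with the rate $1/\sqrt T$ for the best iterate, fails if (a) and (b) are both omitted.

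Take $N=4$, $K=D=P=2$, $\lambda=1/32$ and $\eta_t=1/(\lambda\sqrt t)$. In pass $t$ we then have $h=\eta_t/N=8/\sqrt t$ and $\rho=1-\lambda h=1-1/(4\sqrt t)\ge3/4$. Let $e_1,e_2$ be the standard basis vectors. Worker $k\in\{1,2\}$ holds the labelled points $(e_1,k)$ and $(e_2,1)$, and is the first to update $w_k$. Class $k$ meets the data in the order
\[
(e_1,k),\quad(e_2,1),\quad(e_1,3-k),\quad(e_2,1).
\]
By symmetry, $w_1^t$ and $w_2^t$ have the same first coordinate, say $-m_t$, with $m_0=0$. Carrying out the four updates gives
\[
m_t=\rho^4m_{t-1}+\frac{\rho h}2\big(e^s-\rho^2\big),\qquad s=(1-\rho^2)m_{t-1}+\frac{\rho h}2 .
\]
If $m_{t-1}\ge12(t-1)$, then $s\ge(m_{t-1}+12)/(4\sqrt t)\ge3\sqrt t$, and so $m_t\ge(3/\sqrt t)\,s^3/6\ge12t$. Hence $m_t\ge12t$ for all $t$.

Resetting both first coordinates to zero changes no class probability and lowers the regularizer by $\lambda m_t^2$. Therefore $L_1(W^t)-L_1(W^*)\ge4t^2$. The starting point is not optimal either, since the second coordinate of $\nabla_{w_1}L_1(0)$ is $-1/4$. The best objective gap thus stays bounded away from zero.

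\end{document}
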